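# Tight Lock-in Probabilities for Two-Timescale Stochastic Approximation with Arbitrary Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dalal, Szörényi, Thoppe and Mannor (2018) bounded the probability that a linear two-timescale Stochastic Approximation (SA) stays near its solution forever. We prove a bound on this lock-in probability that is tight, up to constants in the exponents, for every deterministic schedule with small stepsizes and a small stepsize ratio. No monotonicity or regularity is assumed. The bound is dimension-free, allows shrinking neighbourhoods, and covers nonlinear drifts. It shows that the slow iterate is governed by an effective stepsize, which depends on future stepsize ratios. One consequence is that the familiar decoupling of the two iterates can fail for monotone, square-summable stepsizes. For polynomial stepsizes we obtain decoupled all-time rates in the nonlinear case, including a finite-time iterated-logarithm bound. We apply the results to nonlinear GTD2 and TDC.

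## 1. Introduction

Stochastic Approximation (SA) finds a zero of a function from noisy evaluations. Many algorithms in Reinforcement Learning (RL) couple two such recursions: a slow iterate $\theta_n$ with stepsize $\alpha_n$, and a fast iterate $w_n$ with stepsize $\beta_n\gg\alpha_n$.

The ODE method describes where these iterates converge. A lock-in bound gives the probability that, from some time on, they never leave a prescribed neighbourhood of the limit. Existing two-timescale lock-in bounds either charge the slow iterate for the whole fast error, or require a linear drift and polynomial stepsizes. Our aim is to determine how the lock-in probability depends on the stepsizes.

### 1.1 Related Work

Single-timescale lock-in bounds appear in Borkar (2008), Kamal (2010) and Thoppe and Borkar (2019). Chen et al. (2023) and Li et al. (2026) treat shrinking neighbourhoods under polynomial stepsizes, and give lower bounds too.

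For two timescales, the starting point is the main theorem of Dalal et al. (2018). It assumes linear drifts in dimension $d$ and locally bounded martingale noise. Given radii $\epsilon_1,\epsilon_2$, it requires $\beta_n$ and $\alpha_n/\beta_n$ to be at most $c\min\{\epsilon_1,\epsilon_2\}$ after time $n_0$. The failure probability is then at most

$$2d^2\sum_{n\ge n_0}\Big[e^{-c\epsilon_1^2/(d^3a_n)}+e^{-c\epsilon_1^2/(d^3b_n)}+e^{-c\epsilon_2^2/(d^3b_n)}\Big],\tag{1}$$

where $a_n$ and $b_n$ are discounted sums of $\alpha_k^2$ and $\beta_k^2$. Borkar and Pattathil (2018) give a nonlinear bound that retains both the stepsize restriction and an analogue of the middle term.

Sharper results assume regular stepsizes. Asymptotic decoupling is due to Konda and Tsitsiklis (2004) and Mokkadem and Pelletier (2006). For linear drifts, finite-time decoupling is known with high probability (Dalal et al., 2020), in mean square (Kaledin et al., 2020) and in higher moments (Butyrin et al., 2025). For nonlinear drifts, Han et al. (2024) and Chandak (2025) give mean-square bounds. Sarkar and Aggarwal (2026) and Lamouri et al. (2026) study the additional error caused by nonlinearity.

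Singh et al. (2026) prove concentration for projected nonlinear SA with Markov noise. They reach exponents near $1/3$ with polynomial stepsizes. Under an additional contraction assumption, they reach the almost-sure rate $n^{-1/2}\log n$ with logarithmically separated stepsizes. They allow merely Lipschitz drifts and boundary equilibria, which we do not.

### 1.2 Our Contributions

- We prove a lock-in bound for nonlinear two-timescale SA with arbitrary stepsizes (Theorem 1). In the linear case it improves (1), removes the dimension, and weakens the stepsize restriction (Corollary 2).
- We prove a matching worst-case lower bound for each stepsize schedule, both for bounded and for sub-Gaussian noise (Theorem 3). We know of no earlier two-sided result of this kind.
- We show that monotone Robbins–Monro stepsizes need not decouple the iterates (Example 4).
- We derive all-time rates for nonlinear SA, with versions for Markov noise and for sparse projections (Theorem 6). With $\alpha_n\asymp1/n$ and $\beta_n\asymp n^{-\beta}$, $1/2\le\beta<1$, the slow error is $O(\sqrt{(\ln\ln n+\ln(1/\delta))/n})$ plus a transient.

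## 2. Preliminaries

We consider iterates $\theta_n\in\mathbb R^{d_1}$ and $w_n\in\mathbb R^{d_2}$ given by

$$\theta_{n+1}=\theta_n+\alpha_n[h_1(\theta_n,w_n)+M^{(1)}_{n+1}],\qquad w_{n+1}=w_n+\beta_n[h_2(\theta_n,w_n)+M^{(2)}_{n+1}].\tag{2}$$

The iterates and the noise are adapted to a filtration $\{\mathcal F_n\}$. We study the process from a time $n_0\ge1$, conditionally on $\mathcal F_{n_0}$. Let $\eta_n=\alpha_n/\beta_n$, $t_n=\sum_{k=1}^{n-1}\alpha_k$ and $s_n=\sum_{k=1}^{n-1}\beta_k$.

Expand the drifts around a common zero $(\theta^*,w^*)$ as

$$h_i(\theta,w)=-\Gamma_i(\theta-\theta^*)-W_i(w-w^*)+r_i(\theta,w),$$

with $W_2$ invertible. Put $G=W_2^{-1}\Gamma_2$ and $X_1=\Gamma_1-W_1G$. Following Dalal et al. (2018), we use the coordinates $x=\theta-\theta^*$ and $z=w-w^*+Gx$. Then

$$h_1=-X_1x-W_1z+r_1,\qquad h_2=-W_2z+r_2.$$

Both spaces carry norms induced by inner products. Let $\mathcal B_R=\{\|x\|\le R,\ \|z\|\le R\}$. In the following assumptions, $c_0$ is the small constant supplied by Theorem 1.

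**$\mathcal A_1$ (Drift).** There are $q_1,q_2,\bar t>0$ such that $\|I-tX_1\|\le1-q_1t$ and $\|I-tW_2\|\le1-q_2t$ for $0\le t\le\bar t$. On $\mathcal B_R$ we have $\|r_i\|\le\kappa(\|x\|^2+\|z\|^2)$, where $\kappa R\le c_0$.

**$\mathcal A_2$ (Stepsizes).** The stepsizes are positive and deterministic, $\sum_n\alpha_n=\infty$, and $\beta_n,\eta_n\le c_0$ for $n\ge n_0$.

**$\mathcal A_3$ (Noise).** There are deterministic $\sigma>0$ and $\mu_n\ge0$ such that the following holds on $\{(\theta_n,w_n)\in\mathcal B_R\}$. The means $m_n^{(i)}=\mathbb E[M^{(i)}_{n+1}|\mathcal F_n]$ satisfy $\|m_n^{(i)}\|\le\mu_n$, and $\xi_{n+1}=\sigma^{-1}\max_i\|M^{(i)}_{n+1}-m_n^{(i)}\|$ satisfies

$$\text{(G)}\quad\mathbb E[e^{\xi_{n+1}^2}|\mathcal F_n]\le e,\qquad\text{or the stronger condition}\qquad\text{(B)}\quad\xi_{n+1}\le1.$$

**Remark.** By Lyapunov's theorem, suitable norms exist whenever the eigenvalues of $X_1$ and $W_2$ have real parts larger than $q_1$ and $q_2$. The remainder condition holds for $C^2$ drifts and small $R$, and for linear drifts with $\kappa=0$ and any $R$. The setting of Dalal et al. (2018) falls under (B) with $\kappa=\mu_n=0$. We allow $\mu_n>0$ in order to treat Markov noise.

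## 3. Main Results

In Sections 3.1 and 3.2, the positive constants $c_0,c,C$ depend only on $q_1,q_2,\bar t,\|W_1\|,\|G\|$ and a fixed $\vartheta\in(0,1)$.

### 3.1 A Concentration Bound for General Stepsizes

Let $\pi_{n,k}=\prod_{l=n}^{k-1}(1-q_2\beta_l)$, and define

$$\rho_n=\sum_{k\ge n}\alpha_k\pi_{n,k},\qquad\tilde\alpha_n=q_2\beta_n\rho_{n+1},\qquad\gamma_n=\alpha_n+\tilde\alpha_n.$$

The number $\rho_n$ is the slow time that elapses while a fast error present at step $n$ dies out. Fast noise therefore reaches $\theta$ with weight of order $\tilde\alpha_n$. We call $\gamma_n$ the *effective stepsize*. If $\eta_n$ is nonincreasing, then $\gamma_n\le2\alpha_n$.

Deterministic radii $\epsilon_{1,n},\epsilon_{2,n}\in(0,R]$ are *admissible* if, for all $n\ge n_0$,

$$e^{-\vartheta q_1\alpha_n}\le\frac{\epsilon_{1,n+1}}{\epsilon_{1,n}}\le1,\qquad e^{-\vartheta q_2\beta_n}\le\frac{\epsilon_{2,n+1}}{\epsilon_{2,n}}\le1,\tag{3}$$

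$$\max\{\eta_n,\kappa\epsilon_{1,n}\}\,\epsilon_{1,n}\le c_0\epsilon_{2,n},\qquad\mu_n\le c_0\min\{\epsilon_{1,n},\epsilon_{2,n}\}.\tag{4}$$

Condition (3) says that the radii shrink more slowly than the limiting ODEs contract. The first part of (4) is automatic when $\epsilon_{1,n}\le\epsilon_{2,n}$. The event of interest is

$$\mathcal E=\{\|x_n\|>\epsilon_{1,n}\text{ or }\|z_n\|>\epsilon_{2,n}\text{ for some }n\ge n_0\}.$$

Split $\{n\ge n_0\}$ into consecutive *slow blocks* $I_1,I_2,\dots$, each as short as possible subject to $\sum_{k\in I_j}\alpha_k\ge1$. Define *fast blocks* $J_1,J_2,\dots$ in the same way from $\beta_k$. Set

$$\nu^{(1)}_k=\frac{\sigma\gamma_k}{\epsilon_{1,k}},\qquad\nu^{(2)}_k=\frac{\sigma\beta_k}{\epsilon_{2,k}},\qquad D=\kappa\sigma^2\sup_j\sum_{k\in I_j}\frac{\beta_k\tilde\alpha_k}{\epsilon_{1,k}}.$$

Here $D$ compares the bias caused by curvature with the slow radius. It vanishes for linear drifts.

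For a finite index set $I$, positive weights $\nu_k$ and $v>0$, let

$$\mathcal I_v(\nu;I)=\inf\Big\{\sum_{k\in I}p_k^2:\ \sum_{k\in I}\nu_kp_k\ge v\Big\}.$$

The infimum is over $p_k\ge0$ in case (G) and over $p_k\in[0,1]$ in case (B), with $\inf\emptyset=\infty$. Thus $\mathcal I_v\ge v^2/\sum_I\nu_k^2$, with equality in case (G). Finally, let

$$\Psi(v)=\sum_je^{-\mathcal I_v(\nu^{(1)};I_j)}+\sum_ie^{-\mathcal I_v(\nu^{(2)};J_i)}.$$

**Theorem 1 (Lock-in Bound).** *There are $c_0,c,C>0$ with the following property. Assume $\mathcal A_1$–$\mathcal A_3$, and let the radii be admissible with $D\le c_0$. If*

$$\|x_{n_0}\|+\rho_{n_0}\|z_{n_0}\|\le c_0\epsilon_{1,n_0},\qquad\|z_{n_0}\|\le c_0\epsilon_{2,n_0},\tag{5}$$

*then*

$$\Pr(\mathcal E)\le C\,\Psi(c).$$

*Proof.* Section 4 gives an outline, and Appendices A and B give the details. ∎

To compare with (1), let $a_n=\sum_{k<n}\alpha_k^2e^{-2q_1(t_n-t_{k+1})}$, $b_n=\sum_{k<n}\beta_k^2e^{-2q_2(s_n-s_{k+1})}$ and $\bar\eta=\sup_{n\ge n_0}\eta_n$.

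**Corollary 2 (Linear Case).** *Let $\|x_{n_0}\|,\|z_{n_0}\|\le R^{\rm in}$. Assume $\mathcal A_1$–$\mathcal A_3$ with $\kappa=\mu_n=0$ and $R=2R^{\rm in}/c_0$. Let $\epsilon_1,\epsilon_2\in(0,R]$ satisfy $\bar\eta\epsilon_1\le c_0\epsilon_2$. Choose $n_1$ so that $Re^{-\vartheta q_1(t_{n_1}-t_{n_0})}\le\epsilon_1$ and $Re^{-\vartheta q_2(s_{n_1}-s_{n_0})}\le\epsilon_2$. Then $\|x_n\|\le\epsilon_1$ and $\|z_n\|\le\epsilon_2$ for all $n\ge n_1$, except with probability at most*

$$C\sum_{n\ge n_0}\Big[e^{-c\epsilon_1^2/(\sigma^2a_n)}+e^{-c\epsilon_1^2/(\sigma^2\bar\eta\,b_n)}+e^{-c\epsilon_2^2/(\sigma^2b_n)}\Big].$$

*The middle term can be deleted if $\eta_n$ is nonincreasing.*

*Proof.* See Appendix C. ∎

Even this weakened form of Theorem 1 multiplies the middle exponent of (1) by $1/\bar\eta$, which diverges with $n_0$ when $\eta_n\to0$. Also, for $\epsilon_1\le\epsilon_2$, the permitted starting time no longer depends on the radii.

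### 3.2 A Matching Lower Bound

**Theorem 3 (Tightness for Every Schedule).** *Fix $q_1,q_2,\sigma,R,\kappa$ with $\kappa R\le c_0$, and fix either noise class. There is a system satisfying $\mathcal A_1$ and $\mathcal A_3$, with $d_1=d_2=2$, $\|W_1\|=1$, $G=0$ and $\mu_n=0$, for which the following holds. Start it at its equilibrium. Then, for all stepsizes satisfying $\mathcal A_2$ and all positive nonincreasing radii,*

$$\Pr(\mathcal E)\ge1-e^{-\Psi(C)/48}.$$

*Moreover, $\Pr(\mathcal E)\ge1/4$ if $D>C$.*

*Proof.* See Appendix D. ∎

For admissible radii with $D\le c_0$, the worst-case failure probability thus lies between $c\min\{1,\Psi(C)\}$ and $C\Psi(c)$. The condition on $D$ is necessary up to a constant factor. With $\kappa=0$ and noise class (B), the system satisfies the drift and noise assumptions of Dalal et al. (2018).

The effective stepsize cannot be replaced by $\alpha_n$, as the next example shows. It is verified in Appendix D.

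**Example 4 (Failure of Decoupling).** Let $0<\beta'<\beta<\alpha<1$ and $\alpha_n=n^{-\alpha}$. Take $N_0=n_0$ large, $N_{r+1}=\lceil N_r^{\beta/\beta'}\rceil$, and $\beta_n=N_r^{-\beta}$ for $N_r\le n<N_{r+1}$. Both sequences are nonincreasing, $\beta_n\le n^{-\beta'}$, and $\eta_n\le n^{\beta-\alpha}$. For the linear system of Theorem 3 and infinitely many $n$,

$$\Pr\{\|\theta_n-\theta^*\|\ge c\sigma\,n^{-\beta'/2-(\alpha-\beta)}\}\ge1/4.$$

For $(\alpha,\beta,\beta')=(0.95,0.9,0.6)$, the stepsizes are square-summable. The error is then of order at least $n^{-0.35}$ at these times, whereas $\sqrt{\alpha_n}=n^{-0.475}$. A sharp cut in $\beta_n$ freezes the fast error, and the slow iterate integrates it.

### 3.3 Convergence Rates and Sparse Projections

In this subsection, constants may depend on the whole problem, but not on $n_0$ or $\delta$. To start a nonlinear algorithm far from its equilibrium, we use the usual ODE assumptions.

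**$\mathcal A_4$ (Domain of Attraction).** There is an open set $\Theta\ni\theta^*$ such that:

- The $h_i$ are locally Lipschitz on $\Theta\times\mathbb R^{d_2}$. On each compact subset of it, $\mathcal A_3$ holds with $\mu_n=0$ and some $\sigma$.
- There is a locally Lipschitz map $\lambda$ on $\Theta$, with $\lambda(\theta^*)=w^*$, such that solutions of $\dot w=h_2(\theta,w)$ converge to $\lambda(\theta)$, uniformly over compact sets of $(\theta,w(0))$.
- Solutions of $\dot\theta=h_1(\theta,\lambda(\theta))$ stay in $\Theta$ and converge to $\theta^*$, uniformly over compact sets of initial points.

**Proposition 5 (Entry).** *Assume $\mathcal A_2$ and $\mathcal A_4$. For each compact $\mathcal K\subset\Theta\times\mathbb R^{d_2}$ and $r>0$, there are $T,c,C>0$, independent of the stepsizes, such that the following holds. Suppose $(\theta_{n_0},w_{n_0})\in\mathcal K$ and $\beta_n,\eta_n\le c$ for $n\ge n_0$. Then the iterate at $n_1=\min\{n:t_n\ge t_{n_0}+T\}$ is within distance $r$ of $(\theta^*,w^*)$, except with probability at most*

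$$C\sum_je^{-c/\sum_{I_j}\alpha_k^2}+C\sum_ie^{-c/\sum_{J_i}\beta_k^2}.$$

Applying Theorem 1 from time $n_1$ then gives lock-in from any such $\mathcal K$.

Now let $\alpha_n=An^{-\alpha}$ and $\beta_n=Bn^{-\beta}$ with $0<\beta<\alpha\le1$. If $\alpha=1$, assume $2Aq_1>1$ and choose $\vartheta$ with $2\vartheta Aq_1\ge1$. For $\delta\in(0,1)$ and $\mu\ge0$, put $L=\ln(e/\delta)$ and

$$\Delta_{1,n}=n^{-\alpha/2}\sqrt{L+\ln(1+t_n)}+(\kappa+\mu)n^{-\beta},\qquad\Delta_{2,n}=n^{-\beta/2}\sqrt{L+\ln n}.$$

**Theorem 6 (All-Time Rates).** *Assume $\mathcal A_1$ and use these stepsizes.*

1. *Assume $\mathcal A_3$ with $\mu_n\le\mu n^{-\beta}$. Let $n_0\ge CL^{1/\beta}$ and $(\theta_{n_0},w_{n_0})\in\mathcal B_{c_0R/2}$. With probability at least $1-\delta$, for all $n\ge n_0$ the iterate lies in $\mathcal B_R$ and*
$$\|x_n\|\le Re^{-\vartheta q_1(t_n-t_{n_0})}+C\Delta_{1,n},\qquad\|z_n\|\le Re^{-\vartheta q_1(t_n-t_{n_0})}+C\Delta_{2,n}.$$

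2. *Write $\psi=(\theta,w)$. Suppose that $Y_n$ is adapted and that $Y_{n+1}$ has law $P_{\psi_n}(Y_n,\cdot)$ given $\mathcal F_n$. For $\psi_n\in\mathcal B_R$, suppose the Poisson equation $M^{(i)}_{n+1}=(g_i-v_i)(\psi_n,Y_{n+1})$ holds, where $v_i(\psi,\cdot)=P_\psi g_i(\psi,\cdot)$. On $\mathcal B_R$, let $g_i$ be bounded, and let $h_i$ and $v_i$ be Lipschitz in $\psi$, uniformly in the state. Then the conclusion of Statement 1 holds with $\mu=1$ for starting points in $\mathcal B_{c_0R/8}$.*

3. *Assume $\mathcal A_4$ and $\alpha<1$, and take $\mu=0$. Let $\mathcal K\subset\Theta\times\mathbb R^{d_2}$ be compact and convex, with $(\theta^*,w^*)$ in its interior. Project the iterate onto $\mathcal K$ whenever $n$ is a power of two. From any starting point, with probability at least $1-\delta$,*
$$\|x_n\|\le C\Delta_{1,n}\quad\text{and}\quad\|z_n\|\le C\Delta_{2,n}\qquad\text{for all }n\ge CL^{1/\beta}.$$

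*Proof.* Proposition 5 and Theorem 6 are proved in Appendix E. ∎

**Remark.** Sparse projection was introduced by Dalal et al. (2018), who obtained the rate $\max\{n^{-\beta/2}\sqrt{\ln(n/\delta)},\,n^{\beta-\alpha}\}$. For linear drifts, martingale noise and $\alpha<1$, the orders in Theorem 6 are due to Dalal et al. (2020). The nonlinear case, Markov noise and $\alpha=1$ go beyond their result.

The bias $n^{-\beta}$ carries no logarithm, so the rates decouple whenever $\beta\ge\alpha/2$. For $\alpha=1$ we have $\ln(1+t_n)\sim\ln\ln n$. This gives a finite-time counterpart of the almost-sure rate of Mokkadem and Pelletier (2006).

## 4. Proof Outline of Theorem 1

We first remove the future effect of the fast error from the slow iterate. We then control two scalar processes, one block at a time.

### 4.1 Analysis Preliminaries

We always take $c_0\le\min\{\bar t,\frac14,\frac1{2q_1},\frac1{2q_2},q_2,\frac{q_2}{4q_1}\}$. Each block then has length between 1 and 2 in its own time. Since $\sum_{k\ge n}q_2\beta_k\pi_{n,k}\le1$, we have

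$$\rho_n=\alpha_n+(1-q_2\beta_n)\rho_{n+1},\qquad\rho_n\le\frac1{q_2}\sup_{k\ge n}\eta_k\le\frac{c_0}{q_2}\le\min\Big\{1,\frac1{4q_1}\Big\}.\tag{6}$$

The recursion gives $\tilde\alpha_n=\alpha_n+\rho_{n+1}-\rho_n$, and hence

$$\rho_{n+1}\le2\rho_n,\qquad\gamma_n\le2\rho_n,\qquad\sum_{k\in I_j}\gamma_k\le5.\tag{7}$$

It also gives

$$\rho_n-(1-q_2\beta_n)^2\rho_{n+1}=\alpha_n+(1-q_2\beta_n)\tilde\alpha_n\in[\gamma_n/2,\ \gamma_n].\tag{8}$$

### 4.2 Separating the Two Timescales

Define

$$H_n=W_1\sum_{k\ge n}\alpha_k\prod_{l=n}^{k-1}(I-\beta_lW_2),\qquad u_n=x_n-H_nz_n.$$

Then $H_n=\alpha_nW_1+H_{n+1}(I-\beta_nW_2)$ and $\|H_n\|\le\|W_1\|\rho_n$.

This is a discrete, first-order form of the decoupling transformation of Chang (1972). Konda and Tsitsiklis (2004) use a related transformation that runs forward in time. For constant $\eta_n=\eta$ we get $H_n=\eta W_1W_2^{-1}$, which corresponds to the substitution used by Mokkadem and Pelletier (2006) and Dalal et al. (2020). Solving for $H_n$ backward in time avoids all differences of consecutive stepsizes.

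For a constant $K$, let

$$U^{(1)}_n=\frac{\|u_n\|^2+\rho_n^2\|z_n\|^2}{\epsilon_{1,n}^2}+K\frac{\kappa\rho_n\|z_n\|^2}{\epsilon_{1,n}},\qquad U^{(2)}_n=\frac{\|z_n\|^2}{\epsilon_{2,n}^2}.$$

The last term of $U^{(1)}_n$ is a correction in the spirit of perturbed Lyapunov functions (Kushner and Yin, 2003). By (8), its decrease absorbs the nonlinear forcing of the slow iterate.

Put $\Lambda=(1+\|W_1\|)^{-2}$, and let $\tau$ be the first $n\ge n_0$ with $\max_iU^{(i)}_n>\Lambda$. For $n<\tau$,

$$\|u_n\|,\ \rho_n\|z_n\|,\ \|x_n\|\le\epsilon_{1,n},\qquad\|z_n\|\le\epsilon_{2,n}.\tag{9}$$

In particular, $\mathcal E\subset\{\tau<\infty\}$.

**Lemma 7 (One-Step Bounds).** *There are $K$ and $C_*$, independent of $c_0$, such that for all small enough $c_0$, on $\{n<\tau\}$,*

$$U^{(1)}_{n+1}\le e^{-(1-\vartheta)q_1\alpha_n}U^{(1)}_n+C_*\big(c_0\gamma_n+N^{(1)}_{n+1}+\omega^{(1)}_n\xi_{n+1}^2\big),$$

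$$U^{(2)}_{n+1}\le e^{-(1-\vartheta)q_2\beta_n}U^{(2)}_n+C_*\big(c_0\beta_n+N^{(2)}_{n+1}+\omega^{(2)}_n\xi_{n+1}^2\big).$$

*Here $\mathbb E[N^{(i)}_{n+1}|\mathcal F_n]=0$, $|N^{(i)}_{n+1}|\le\nu^{(i)}_n\xi_{n+1}$, and*

$$\omega^{(1)}_n=(\nu^{(1)}_n)^2+\kappa\sigma^2\beta_n\tilde\alpha_n/\epsilon_{1,n},\qquad\omega^{(2)}_n=(\nu_n^{(2)})^2.$$

### 4.3 Concentration over Blocks

Each $U^{(i)}$ contracts by a fixed factor over one of its own blocks. It can therefore exceed $\Lambda$ only if the noise accumulated in a single block exceeds a fixed level. We show that these probabilities sum to at most $C\Psi(c)$.

## 5. Applications to Two-Timescale Reinforcement Learning

Consider policy evaluation in a finite Markov decision process with discount factor $\varpi$, bounded rewards and i.i.d. transitions $(s,r,s')$. With linear function approximation, Dalal et al. (2018, Section 5) verify that $X_1$ and $W_2$ are positive definite, and the noise locally bounded, for GTD(0), GTD2 and TDC. Our results therefore apply to these algorithms with $\kappa=0$ and $\Theta=\mathbb R^{d_1}$.

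Now let the approximation $V_\theta(s)$ be $C^4$ in $\theta$. Write $\phi=\nabla V_\theta(s)$ and

$$\mathcal L(\theta,w)=\mathbb E\big[(r+\varpi V_\theta(s')-V_\theta(s))\,\phi^\top w-\tfrac12(\phi^\top w)^2\big],\qquad\mathcal J(\theta)=\max_w\mathcal L(\theta,w).$$

The nonlinear algorithms of Maei et al. (2009), taken without their projection, have $h_2=\nabla_w\mathcal L$. The slow drift is $h_1=-\nabla_\theta\mathcal L$ for GTD2 and $h_1=-\nabla_\theta\mathcal L+\nabla_w\mathcal L$ for TDC.

**Corollary 8.** *Suppose that $\mathbb E[\phi\phi^\top]\succ0$, $\nabla\mathcal J=0$ and $\nabla^2\mathcal J\succ0$ at $\theta^*$. Then Theorem 1 and Statement 1 of Theorem 6 apply to nonlinear GTD2 and TDC near $\theta^*$.*

*Proof.* Near $\theta^*$, the maximizer $\lambda(\theta)$ of $\mathcal L(\theta,\cdot)$ is unique and differentiable. For both algorithms, $h_2(\theta,\lambda(\theta))=0$ and $h_1(\theta,\lambda(\theta))=-\nabla\mathcal J(\theta)$. Hence $W_2=\mathbb E[\phi\phi^\top]$ and $X_1=\nabla^2\mathcal J(\theta^*)$. The drifts are $C^2$, and the noise is centered and locally bounded. So $\mathcal A_1$ and $\mathcal A_3$ hold for small $R$. ∎

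## 6. Discussion

The worst-case lock-in probability of two-timescale SA is determined by the fast stepsize, the effective slow stepsize $\gamma_n$, and the curvature bias $D$.

Our bounds match only up to constants in the exponents, which we have not tracked. The lower bound holds for every schedule, but for a particular system, and other systems may do better. We treat Markov noise only locally and for polynomial stepsizes. Finally, $H_n$ depends on future stepsizes, so data-dependent schedules need a different argument.

## Appendix A. Tail Bounds for Weighted Sums

The following estimates are classical. In case (B) they are a form of the result of Montgomery-Smith (1990). Scaling $p$ shows that $\mathcal I_{av}\le a^2\mathcal I_v$ for $0<a\le1$.

**Lemma 9.** *Let $I$ be a finite interval of indices, and let $\nu_k,\omega_k>0$ be deterministic. Let $\xi_{k+1}$ satisfy (G) or (B).*

1. *Let $N_{k+1}$ be martingale differences with $|N_{k+1}|\le\nu_k\xi_{k+1}$. Some initial partial sum over $I$ exceeds $v$ with probability at most $e^{-\mathcal I_{v/2}(\nu;I)}$.*
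2. *The event $\sum_I\omega_k\xi_{k+1}^2>\sum_I\omega_k+v$ has probability at most $e^{-v/\max_I\omega_k}$ in case (G), and zero in case (B).*
3. *Let $\chi_k$ be independent standard Gaussians in case (G), and independent fair signs in case (B). Then $\Pr\{\sum_I\nu_k\chi_k>1\}\ge\frac1{16}e^{-\mathcal I_4(\nu;I)}$.*

*Proof.* (1) In case (G), $\mathbb E[e^{aN_{k+1}}|\mathcal F_k]\le e^{a^2\nu_k^2}$ for $a\ge0$. For $a\nu_k\le1$, this follows from $e^t\le t+e^{t^2}$ and Jensen's inequality. For $a\nu_k\ge1$, use $aN_{k+1}\le(a^2\nu_k^2+\xi_{k+1}^2)/2$. Ville's inequality then gives the bound $\exp(-v^2/(4\sum\nu_k^2))$.

In case (B),

$$\ln\mathbb E[e^{aN_{k+1}}|\mathcal F_k]\le\ln\cosh(a\nu_k)\le\max_{0\le p\le1}(a\nu_kp-p^2/2).$$

By Ville's inequality and the minimax theorem, the logarithm of the probability is at most

$$\inf_{a\ge0}\max_{p\in[0,1]^I}\Big[a\Big(\sum\nu_kp_k-v\Big)-\tfrac12\sum p_k^2\Big]=-\tfrac12\mathcal I_v\le-\mathcal I_{v/2}.$$

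(2) Case (B) is immediate. In case (G), let $\bar\omega=\max_I\omega_k$. Jensen's inequality gives $\mathbb E\exp(\sum\omega_k\xi_{k+1}^2/\bar\omega)\le\exp(\sum\omega_k/\bar\omega)$. Apply Markov's inequality.

(3) Let $F$ be the event in question, and let $p$ be feasible for $\mathcal I_4$. By Cauchy–Schwarz, it suffices to find a law $\mathbb Q$ with $\mathbb Q(F)\ge1/4$ whose density has second moment at most $e^{\sum p_k^2}$. For Gaussians, shift $\chi_k$ by $p_k$.

For signs, we may assume that all $\nu_k\le1$, since otherwise $\Pr(F)\ge1/4$. Under $\mathbb Q$, force each $\chi_k$ to equal $1$ independently with probability $p_k$, and leave it fair otherwise. The density has second moment $\prod(1+p_k^2)$. The forced part of the sum has mean $m\ge4$ and variance at most $m$. By Chebyshev's inequality it exceeds 1 with probability at least $5/9$. The remaining part is conditionally symmetric, so $\mathbb Q(F)\ge5/18$. ∎

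## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 7

In this proof, $C$ and $C_1$ do not depend on $c_0$. Work on $\{n<\tau\}$ and drop the index $n$. Write $\epsilon=\epsilon_{1,n}$, $\epsilon_+=\epsilon_{1,n+1}$ and $\epsilon_2=\epsilon_{2,n}$. Let $\hat u,\hat z$ be the conditional means of $u_{n+1},z_{n+1}$ given $\mathcal F_n$.

**The conditional means.** Put $r^{(i)}=r_i(\theta_n,w_n)+m_n^{(i)}$. By $\mathcal A_1$, (4) and (9),

$$\|r^{(i)}\|\le\kappa\|z\|^2+2c_0\min\{\epsilon,\epsilon_2\}.$$

Let $f=\beta r^{(2)}+\alpha G(r^{(1)}-X_1x-W_1z)$. From (2) and the recursion for $H_n$,

$$\hat z=(I-\beta W_2)z+f,\qquad\hat u=(I-\alpha X_1)u-\alpha X_1H_nz+\alpha r^{(1)}-H_{n+1}f.\tag{10}$$

The term $-\alpha W_1z$ has cancelled in $\hat u$. Define

$$y=\rho_n\|z\|,\qquad Q=\kappa\gamma\|z\|^2,\qquad E=\alpha y+c_0\gamma\epsilon+Q.$$

Since $\kappa\|z\|\le c_0$, (7) and (9) give $Q\le2c_0\epsilon$ and $E\le Cc_0\epsilon$. Moreover,

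$$\|f\|\le C\alpha(\|x\|+\|z\|)+C\beta\big(\kappa\|z\|^2+c_0\min\{\epsilon,\epsilon_2\}\big).$$

Using (4), (6), (7) and (9), we deduce

$$\|f\|\le Cc_0\beta\epsilon_2,\qquad\rho_{n+1}\|f\|\le CE.\tag{11}$$

**The fast part.** By (3), (10), (11) and $U^{(2)}_n\le1$,

$$\|\hat z\|^2/\epsilon_{2,n+1}^2\le e^{-2(1-\vartheta)q_2\beta}U^{(2)}_n+Cc_0\beta.\tag{12}$$

**The slow part.** By (6), (10) and (11),

$$\|\hat u\|\le(1-q_1\alpha)\|u\|+CE,\qquad\rho_{n+1}\|\hat z\|\le(1-\alpha/\rho_n)y+CE.$$

Square these inequalities and add them. The terms containing $E$ total at most $C\epsilon E$. Young's inequality gives $C\epsilon\alpha y\le\alpha y^2/(2\rho_n)+C^2\alpha\rho_n\epsilon^2/2$. By (6), $\rho_n\le Cc_0$ and $1-\alpha/(2\rho_n)\le e^{-2q_1\alpha}$. Therefore

$$\|\hat u\|^2+\rho_{n+1}^2\|\hat z\|^2\le e^{-2q_1\alpha}(\|u\|^2+y^2)+Cc_0\gamma\epsilon^2+C_1\epsilon Q.\tag{13}$$

**The correction.** For small $c_0$ we have $\|f\|\le\epsilon_2$, so $\|\hat z\|^2\le(1-q_2\beta)^2\|z\|^2+3\epsilon_2\|f\|$. By (8), (11) and $\kappa\epsilon_2\le c_0$,

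$$\kappa\rho_{n+1}\|\hat z\|^2\le\kappa\rho_n\|z\|^2-Q/2+Cc_0E.$$

We have $E\le2\gamma\epsilon+Q$ and $\kappa\rho_n\|z\|^2\le c_0\epsilon$. Hence, for small $c_0$,

$$\kappa\rho_{n+1}\|\hat z\|^2\le e^{-2q_1\alpha}\kappa\rho_n\|z\|^2-Q/4+Cc_0\gamma\epsilon.\tag{14}$$

Take $K=8C_1$. Divide (13) by $\epsilon_+^2$ and add $K/\epsilon_+$ times (14). Since $1\le\epsilon/\epsilon_+\le e^{\vartheta q_1\alpha}\le2$, the total coefficient of $Q$ is nonpositive. So the quadratic form defining $U^{(1)}_{n+1}$, evaluated at $(\hat u,\hat z)$, is at most

$$e^{-2(1-\vartheta)q_1\alpha}U^{(1)}_n+Cc_0\gamma.\tag{15}$$

**The noise.** The vectors $\zeta=z_{n+1}-\hat z$ and $\zeta'=u_{n+1}-\hat u$ are conditionally centered. They satisfy

$$\|\zeta\|\le C\sigma\beta\xi_{n+1},\qquad\|\zeta'\|+\rho_{n+1}\|\zeta\|\le C\sigma\gamma\xi_{n+1}.$$

Expand $U^{(i)}_{n+1}$ around $(\hat u,\hat z)$. The linear terms are conditionally centered. They are bounded in absolute value by $C\nu^{(i)}_n\xi_{n+1}$, because

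$$\|\hat u\|,\ \rho_{n+1}\|\hat z\|\le C\epsilon,\qquad\|\hat z\|\le2\epsilon_2,\qquad\kappa\|\hat z\|\le1.$$

The quadratic terms are at most $C\omega^{(i)}_n\xi_{n+1}^2$. Together with (12) and (15), this proves the lemma. ∎

### B.2 Completing the Proof

Set $N^{(i)}_{n+1}=\xi_{n+1}=0$ for $n\ge\tau$. Let

$$\varrho=e^{-(1-\vartheta)\min\{q_1,q_2\}},\qquad v=\frac{\Lambda(1-\varrho)}{6C_*}.$$

By (5), $U^{(i)}_{n_0}\le Cc_0^2$ with $C$ independent of $c_0$. Fix $c_0$ so small that Lemma 7 holds, $5c_0\le v$, and $U^{(i)}_{n_0}\le\Lambda/2$.

Use superscript 1 on slow blocks and superscript 2 on fast blocks. Call a block *good* if every initial partial sum of $N_{k+1}$ over it is at most $v$, and $\sum\omega_k\xi_{k+1}^2\le v$.

Suppose all blocks are good, and $U^{(i)}\le\Lambda/2$ at the start of one of its blocks. By Lemma 7 and (7), each update in this block made before time $\tau$ produces a value at most $\Lambda/2+3C_*v\le\Lambda$. If the block is completed, the final value is at most $\varrho\Lambda/2+3C_*v=\Lambda/2$. By induction, $U^{(i)}_n\le\Lambda$ for both $i$ and all finite $n\le\tau$. Hence $\tau=\infty$.

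It remains to bound the probability that some block is not good. If a block has $\sum\nu_k^2>c_0$, the choice $p=\nu/\|\nu\|_2$ gives $\mathcal I_{\sqrt{c_0}}\le1$ for it. Then $\Psi(\sqrt{c_0})\ge1/e$, and the theorem is trivial.

Otherwise, $D\le c_0$ implies $\sum\omega_k\le2c_0\le v/2$ on every block. By Lemma 9(1), the first requirement fails somewhere with probability at most $\Psi(v/2)$. In case (B), the second requirement always holds.

In case (G), the second requirement fails on a given block with probability at most $\exp(-v/(2\max\omega_k))$. Since $\kappa\le c_0/\epsilon_{2,k}$, we have $\kappa\sigma^2\beta_k\tilde\alpha_k/\epsilon_{1,k}\le\nu_k^{(1)}\nu_k^{(2)}$, and so

$$\omega^{(i)}_k\le2\max\{\nu^{(1)}_k,\nu^{(2)}_k\}^2.$$

For a fast block, the failure probability is thus at most its own term in $\Psi(\sqrt v/2)$. For a slow block, it is at most its own term or that of a fast block meeting it. A fast block has slow length at most $2c_0<1$, so it meets at most two slow blocks. Altogether,

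$$\Pr(\mathcal E)\le\Psi(v/2)+3\Psi(\sqrt v/2).$$

Since $\Psi$ is nonincreasing, the theorem follows. ∎

## Appendix C. Proof of Corollary 2

The radii

$$\epsilon_{1,n}=\max\{\epsilon_1,Re^{-\vartheta q_1(t_n-t_{n_0})}\},\qquad\epsilon_{2,n}=\max\{\epsilon_2,Re^{-\vartheta q_2(s_n-s_{n_0})},\bar\eta\epsilon_{1,n}/c_0\}$$

are admissible, because $q_1\alpha_n\le q_2\beta_n$ and (3) is preserved under maxima. They satisfy (5), and they equal $\epsilon_1,\epsilon_2$ for $n\ge n_1$. By Theorem 1, the failure probability is at most

$$C\sum_j\exp\Big(-\frac{c\epsilon_1^2}{\sigma^2\sum_{I_j}\gamma_k^2}\Big)+C\sum_i\exp\Big(-\frac{c\epsilon_2^2}{\sigma^2\sum_{J_i}\beta_k^2}\Big).$$

If $n$ is the first index after the relevant block, then $\sum_{I_j}\alpha_k^2\le Ca_n$ and $\sum_{J_i}\beta_k^2\le Cb_n$. For nonincreasing $\eta_n$, (6) gives $\gamma_k\le2\alpha_k$, and we are done.

In general $\tilde\alpha_k\le\bar\eta\beta_k$. With $i$ ranging over the fast blocks that meet $I_j$,

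$$\sum_{I_j}\tilde\alpha_k^2\le q_2\bar\eta\,\Big(\max_i\sum_{J_i}\beta_k^2\Big)\sum_i\max_{k\in J_i}\rho_{k+1}.$$

For $l\in J_{i-1}$ and $k\in J_i$, we have $\rho_{l+1}\ge\pi_{l+1,k+1}\rho_{k+1}\ge e^{-8q_2}\rho_{k+1}$. Thus $\max_{J_i}\rho_{k+1}\le C\sum_{J_{i-1}}\tilde\alpha_l$. Except for the first two values of $i$, the block $J_{i-1}$ lies in $I_j$. By (6) and (7), the last sum in the display is therefore at most $C$.

Finally, $\sum_{I_j}\gamma_k^2\le4\max\{\sum_{I_j}\alpha_k^2,\sum_{I_j}\tilde\alpha_k^2\}$, and each fast block meets at most two slow blocks. This gives the stated bound. ∎

## Appendix D. Proofs of Theorem 3 and Example 4

Let $\chi_n$ be as in Lemma 9(3), with its natural filtration. Write $\theta=(\mathsf x,\mathsf x')$ and $w=(\mathsf z,\mathsf z')$. Start at zero at time $n_0$, and let

$$\begin{aligned}\mathsf x_{n+1}&=(1-q_1\alpha_n)\mathsf x_n+\alpha_n(\mathsf z_n+\tfrac\sigma2\chi_{n+1}),&\mathsf z_{n+1}&=(1-q_2\beta_n)\mathsf z_n+\beta_n\tfrac\sigma2\chi_{n+1},\\\mathsf x'_{n+1}&=(1-q_1\alpha_n)\mathsf x'_n+\alpha_n(\mathsf z'_n+\kappa\mathsf z_n^2),&\mathsf z'_{n+1}&=(1-q_2\beta_n)\mathsf z'_n+\beta_n\kappa\mathsf z_n^2.\end{aligned}$$

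This system satisfies $\mathcal A_1$ and $\mathcal A_3$ with $X_1=q_1I$, $W_2=q_2I$, $W_1=-I$ and $G=0$.

**The response of the slow iterate.** Let $\pi'_{k,n}=\prod_{l=k}^{n-1}(1-q_1\alpha_l)$. Unrolling the recursions gives

$$\mathsf x_n=\frac\sigma2\sum_{k=n_0}^{n-1}\mathcal G_{n,k}\chi_{k+1},\qquad\mathsf x'_n=\kappa\sum_{k=n_0}^{n-1}\mathcal G_{n,k}\mathsf z_k^2,$$

where

$$\mathcal G_{n,k}=\alpha_k\pi'_{k+1,n}+\beta_k\sum_{l=k+1}^{n-1}\pi_{k+1,l}\,\alpha_l\,\pi'_{l+1,n}>0.$$

Suppose $t_n-t_{k+1}\ge1$. The sum $S=\sum_{l=k+1}^{n-1}\alpha_l\pi_{k+1,l}$ then satisfies $S\ge\pi_{k+1,n}\ge\pi_{k+1,n}\rho_n=\rho_{k+1}-S$. Hence

$$S=\rho_{k+1}-\pi_{k+1,n}\rho_n\ge\rho_{k+1}/2.\tag{16}$$

If also $t_n-t_k\le6$, every factor $\pi'$ above is at least $e^{-12q_1}$. Under these two conditions,

$$\mathcal G_{n,k}\ge c\gamma_k.\tag{17}$$

**The first claim.** Let $m_j=\min I_j$ and $n=m_{j+2}$. Condition on all noise variables except $\chi_{k+1}$, $k\in I_j$. By symmetry, the probability that $|\mathsf x_n|>\epsilon_{1,n}$ is at least

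$$\Pr\Big\{\frac\sigma2\sum_{k\in I_j}\mathcal G_{n,k}\chi_{k+1}>\epsilon_{1,n}\Big\}.$$

Now (17), the inequality $\epsilon_{1,n}\le\epsilon_{1,k}$, and Lemma 9(3) give

$$\Pr\{|\mathsf x_n|>\epsilon_{1,n}\mid\mathcal F_{m_j}\}\ge\tfrac1{16}e^{-\mathcal I_C(\nu^{(1)};I_j)}.$$

Similarly, let $n$ be the first index after $J_i$. For $k\in J_i$, the coefficient of $\chi_{k+1}$ in $\mathsf z_n$ is at least $e^{-4q_2}\sigma\beta_k/2$. So, given $\mathcal F_{\min J_i}$, the event $|\mathsf z_n|>\epsilon_{2,n}$ has probability at least $\frac1{16}e^{-\mathcal I_C(\nu^{(2)};J_i)}$.

Consider three families: the even slow blocks, the odd slow blocks, and the fast blocks. One of them contributes at least a third of $\Psi(C)$. Successive conditioning along that family gives $\Pr(\mathcal E^c)\le e^{-\Psi(C)/48}$.

**The second claim.** Let $m=m_{j+2}$ and $n=m_{j+3}$. We have $\mathbb E\mathsf z_k^2=\frac{\sigma^2}4\sum_{l=n_0}^{k-1}\beta_l^2\pi_{l+1,k}^2$. By (17),

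$$\mathbb E\mathsf x'_n\ge c\kappa\sigma^2\sum_{l\in I_j}\beta_l^2\sum_{k=l+1}^{m-1}\gamma_k\pi_{l+1,k}^2.$$

By (8) and telescoping, the inner sum is at least $\rho_{l+1}-\pi_{l+1,m}^2\rho_m$. By (16), this is at least $\rho_{l+1}/2$. Thus $\mathbb E\mathsf x'_n\ge c\kappa\sigma^2\sum_{I_j}\beta_l\tilde\alpha_l$. If $D>C$ with $C$ large, this exceeds $8\epsilon_{1,n}$ for some $j$.

For both noise laws, $\mathbb E\mathsf z_k^4\le3(\mathbb E\mathsf z_k^2)^2$. Minkowski's inequality then gives $\mathbb E(\mathsf x'_n)^2\le3(\mathbb E\mathsf x'_n)^2$. By the Paley–Zygmund inequality,

$$\Pr\{\mathsf x'_n>\mathbb E\mathsf x'_n/8\}\ge(7/8)^2/3>1/4.\qquad∎$$

**Verification of Example 4.** Let $N=N_{r+1}$ with $r$ large. The first $\lceil N^\beta\rceil$ terms of the series for $\rho_N$ give $\rho_N\ge cN^{\beta-\alpha}$. For the last $\lfloor N^{\beta'}\rfloor$ indices $k<N$, we have $\beta_k\asymp N^{-\beta'}$ and $\rho_{k+1}\ge\pi_{k+1,N}\rho_N\ge c\rho_N$.

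Let $n$ be the first index with $t_n-t_N\ge1$. By (17), summing over these $k$,

$$\mathbb E\mathsf x_n^2\ge c\sigma^2\sum_k\tilde\alpha_k^2\ge c\sigma^2N^{-\beta'-2(\alpha-\beta)}.$$

Since $n\ge N$, the Paley–Zygmund inequality applied to $\mathsf x_n^2$ gives the claim. ∎

## Appendix E. Proofs from Section 3.3

### E.1 Proof of Proposition 5

We follow the standard two-timescale tracking argument (Borkar, 2008, Chapter 6).

The slow orbits starting from $\mathcal K$ have compact closure in $\Theta$. Let $\Theta'\subset\Theta$ be a compact neighbourhood of this closure, and put

$$\mathcal K'=\mathcal K\cup\{(\theta,w):\theta\in\Theta',\ \|w-\lambda(\theta)\|\le1\}.$$

The fast orbits starting from $\mathcal K'$ satisfy $\|w\|\le\Omega$ for some $\Omega$. Let $\mathcal K''=\Theta'\times\{\|w\|\le\Omega+1\}$. Modify $h_i$ outside $\mathcal K''$, and $\lambda$ outside $\Theta'$, so that they are bounded and globally Lipschitz. Switch off the noise outside $\mathcal K''$. These changes are harmless on the event below, since there the iterates stay in $\mathcal K''$ through time $n_1$.

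Choose $T>0$ so that $(\theta(t),\lambda(\theta(t)))$ is within $r/2$ of the equilibrium for $t\ge T$, along all the slow orbits. Given $\varepsilon\in(0,1)$, choose $S>0$ so that all fast orbits from $\mathcal K'$ are within $\varepsilon/2$ of their limits after time $S$.

Let $\beta_n,\eta_n\le\iota$, where $\iota$ is small. Consider the event that all initial partial sums of $\alpha_kM^{(1)}_{k+1}$ in slow blocks, and of $\beta_kM^{(2)}_{k+1}$ in fast blocks, have norm at most $\iota$. By Lemma 9(1), applied coordinatewise, its complement satisfies the stated probability bound. We work on this event.

If $0\le s_n-s_m\le2S+1$, then $\|\theta_n-\theta_m\|\le C_S\iota$. By the discrete Gronwall inequality, $w_n$ is then within $C_S\iota$ of the fast orbit from $(\theta_m,w_m)$ at time $s_n-s_m$.

Let $\tau'$ be the first time $\theta_n\notin\Theta'$. For small $\iota$ and $n\le\tau'$, we claim that $\|w_n\|\le\Omega+1$, and that $\|w_n-\lambda(\theta_n)\|\le\varepsilon$ whenever $s_n-s_{n_0}\ge S$. This follows by induction from the preceding paragraph. If $s_n-s_{n_0}\le2S+1$, take $m=n_0$. Otherwise take $m$ with $S\le s_n-s_m\le S+1$, for which the induction hypothesis gives $(\theta_m,w_m)\in\mathcal K'$.

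The indices with $s_n-s_{n_0}<S$ occupy slow time at most $(S+1)\iota$. A second application of Gronwall's inequality gives

$$\|\theta_n-\theta(t_n-t_{n_0})\|\le C_T\big(\varepsilon+(S+1)\iota\big)\qquad\text{for }n\le\min\{\tau',n_1\}.$$

Here $\theta(\cdot)$ is the slow orbit from $\theta_{n_0}$, and $C_T$ does not depend on $\varepsilon$, $S$ or $\iota$. Choose $\varepsilon$ small and then $\iota$ small. This gives $\tau'>n_1$ and the required distance at time $n_1$. ∎

### E.2 Proof of Theorem 6

**Statement 1.** For a large constant $K'$, take

$$\epsilon_{1,n}=\max\Big\{Re^{-\vartheta q_1(t_n-t_{n_0})},\ K'n^{-\alpha/2}\sqrt{L+\ln(1+t_n)},\ K'(\kappa+\mu)n^{-\min\{\beta,\alpha/2\}}\Big\},$$

and $\epsilon_{2,n}=\max\{\epsilon_{1,n},K'\Delta_{2,n}\}$.

Beyond an index independent of $L\ge1$, every sequence in these maxima is nonincreasing. Indeed, the logarithmic factors grow by a factor $1+o(1/n)$ per step. The nonzero non-exponential sequences have successive ratios at least $e^{-\alpha/(2n)}$. For large $n$ we have $\alpha/(2n)\le\vartheta q_1\alpha_n\le\vartheta q_2\beta_n$, so (3) holds. Condition (4) holds once $K'\ge1/c_0$.

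If $n_0\ge CL^{1/\beta}$, with $C$ large depending on $K'$, then $\mathcal A_2$ holds and $\epsilon_{1,n_0}=\epsilon_{2,n_0}=R$. This gives (5).

Since $\eta_n$ decreases, $\tilde\alpha_n\le\alpha_n$. Thus $D\le2B\sigma^2/K'$, which is at most $c_0$ for large $K'$. We have $1+t_k\ge j$ on $I_j$ and $k\ge i$ on $J_i$. Hence

$$\sum_{I_j}(\nu_k^{(1)})^2\le\frac{8A\sigma^2}{K'^2(L+\ln j)},\qquad\sum_{J_i}(\nu_k^{(2)})^2\le\frac{2B\sigma^2}{K'^2(L+\ln i)}.$$

It follows that $\Psi(c)\le2e^{-pL}\sum_{j\ge1}j^{-p}$, where $p\to\infty$ as $K'\to\infty$. For large $K'$, Theorem 1 gives $\Pr(\mathcal E)\le\delta$. The radii are at most the right-hand sides in Statement 1.

**Statement 2.** We use the Poisson-equation shift of Benveniste et al. (1990). Extend $v_i$ by zero outside $\mathcal B_R$, and set

$$\tilde\theta_n=\theta_n+\alpha_nv_1(\psi_n,Y_n),\qquad\tilde w_n=w_n+\beta_nv_2(\psi_n,Y_n).$$

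Then $\tilde\psi_n-\psi_n=O(\beta_n)$. If $n$ is large and $\tilde\psi_n\in\mathcal B_{R/2}$, then $\psi_n,\psi_{n+1}\in\mathcal B_R$ and $\psi_{n+1}-\psi_n=O(\beta_n)$. On this event,

$$\begin{aligned}\frac{\tilde\theta_{n+1}-\tilde\theta_n}{\alpha_n}-h_1(\tilde\psi_n)={}&\big[g_1(\psi_n,Y_{n+1})-v_1(\psi_n,Y_n)\big]+\big[h_1(\psi_n)-h_1(\tilde\psi_n)\big]\\&+\Big[\frac{\alpha_{n+1}}{\alpha_n}v_1(\psi_{n+1},Y_{n+1})-v_1(\psi_n,Y_{n+1})\Big].\end{aligned}$$

The first bracket is a bounded martingale difference. The other two are $O(\beta_n+1/n)=O(n^{-\beta})$, with deterministic constants. The same calculation applies to $\tilde w_n$.

So $\tilde\psi_n$ obeys (2), with $\mathcal A_3$ holding on $\mathcal B_{R/2}$ and $\mu_n=O(n^{-\beta})$. For large $n_0$ it starts in $\mathcal B_{c_0R/4}$. Apply Statement 1 with radius $R/2$, and undo the shift.

**Statement 3.** Shrink $R$ so that $\mathcal B_R\subset\mathcal K$. Let $n_0$ be the least power of two above $CL^{1/\beta}$, with $C$ large. The iterate at $n_0$ lies in $\mathcal K$.

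Apply Proposition 5 with a ball contained in $\mathcal B_{c_0R/2}$. Since $\alpha<1$, we have $n_1\le3n_0/2$, so no projection occurs in $(n_0,n_1]$. The failure probability is at most $C\sum_{n\ge n_0}e^{-cn^\beta}\le\delta/2$.

From time $n_1$ we use a coupling, as in Dalal et al. (2018). Define an auxiliary process that follows the algorithm until a projection would first move the iterate. It skips that projection, and afterwards follows (2) without noise. This process satisfies (2) and $\mathcal A_3$.

By Statement 1 with $\delta/2$, the auxiliary process stays in $\mathcal B_R\subset\mathcal K$ and obeys the bounds given there, with probability at least $1-\delta/2$. On this event it coincides with the algorithm. For $n\ge2n_0$ we have $t_n-t_{n_1}\ge cn^{1-\alpha}$, so the transient is at most $Cn^{-\alpha/2}$. ∎
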